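# Quadratic Dynamics and the Reliability of Jarratt-Type Solvers near Folds of Analytic Equations in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The parameters of an iterative solver are often selected by testing it on a complex quadratic, although the solver is meant for operator equations. We prove that this test decides its reliability near a simple fold of an analytic equation in Banach spaces. There, two solutions lie at a distance of order $|\varepsilon|$, and every convergence ball has radius $O(|\varepsilon|)$. We treat Jarratt-type methods that converge linearly at double roots and whose rational weight does not vanish at infinity. Starting points are taken from small discs of fixed radius, away from certain exceptional directions. The fraction of failures tends to zero with $\varepsilon$, uniformly over the equations, if and only if the method converges almost everywhere on the quadratic. If the roots of the quadratic attract all critical points other than poles, this fraction is $O(|\varepsilon|^{2/m})$, where $m$ is the largest order of a pole. On bounded domains the exponent is sharp for $m\ge2$. It equals $2/5$ for the fourth order Kou–Li–Wang method. When almost every orbit on the quadratic tends to an attracting cycle, we also obtain asymptotic formulas for failure and path jumping in continuation. They depend on the equation only through its number of folds.

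**Keywords:** nonlinear equation; Banach space; local convergence; fold; parameter space; dynamical plane; continuation

## 1. Introduction

We are concerned with equations

$$\mathcal F(s)=0,\tag{1}$$

where $\mathcal F:\mathcal O\subset\mathcal X_1\to\mathcal X_2$ is holomorphic, $\mathcal X_1$ and $\mathcal X_2$ are complex Banach spaces, and $\mathcal O$ is open and bounded. Real analytic equations are included by complexification. The solvers under study are

$$u_n=\mathcal F'(s_n)^{-1}\mathcal F(s_n),\qquad H_n=\frac1{2\gamma}\mathcal F'(s_n)^{-1}\big[\mathcal F'(s_n)-\mathcal F'(s_n-\gamma u_n)\big],\qquad s_{n+1}=s_n-W(H_n)u_n,\tag{2}$$

with a rational weight $W$. For $\gamma=0$ we read $H_n=\frac12\mathcal F'(s_n)^{-1}\mathcal F''(s_n)[u_n,\cdot]$. Newton's method has $W=1$. For $\gamma=2/3$, the weight $(1-h)/(1-2h)$ gives Jarratt's method, and $1+h+\theta h^2$ gives the family of Kou, Li and Wang [1].

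Sharma, Argyros, Parhi and Sunanda [2] examined the last family in two ways. They found a convergence ball in Banach spaces, and they selected stable values of $\theta$ from the dynamics on a complex quadratic. Such a selection is standard practice [3–5]. However, the two analyses are logically unrelated. The convergence ball exists for every $\theta$, stable or not, while the dynamical planes describe a single scalar equation. Does stability on a quadratic imply anything about (1)?

We show that it does, at ill-conditioned solutions, where convergence balls say least. The generic cause of ill-conditioning is a nearby simple fold, at which two solutions merge.

On $X^2-1$, the method (2) becomes the odd rational map

$$T(X)=X-2X\,h(X)\,W(h(X)),\qquad h(X)=\tfrac14(1-X^{-2}).\tag{3}$$

The substitution $z=(X-1)/(X+1)$ gives the coordinate used in [2]. Throughout the paper we assume

$$W(0)=1,\qquad W(\infty)\ne0,\qquad 0<|\lambda|<1,\quad\text{where }\lambda=1-\tfrac12W(\tfrac14).\tag{4}$$

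The value $W(\infty)=\infty$ is allowed, and $\lambda$ is the convergence factor at a double root. Under (4), the fixed points $\pm1$ are superattracting, $0$ is a pole, and $T(X)=\lambda X+O(1/X)$ at infinity. We write $m$ for the largest order of a finite pole.

Let $\mathcal A_\pm$ be the basins of $\pm1$, and put $\mathcal A=\mathcal A_+\cup\mathcal A_-$. Let $\mathcal S$ be the union of the basins of all other attracting cycles. We call the method

- *stable* if $\mathbb C\setminus\mathcal A$ has zero area;
- *strongly stable* if every critical point of $T$ that is not a pole lies in $\mathcal A$;
- *real stable* if $W$ and $\gamma$ are real and almost every real $X$ of large modulus lies in $\mathcal A$.

Stability is what a dynamical plane displays, and strong stability is what a parameter plane displays.

Theorem 2 shows that stability is necessary and sufficient for convergence, with probability tending to one, from a region that does not shrink as the condition number grows. Theorem 3 gives the order of the failure probability for strongly stable methods. Theorem 4 identifies the set on which a continuation step goes wrong with a rescaled part of the dynamical plane. Theorem 5 makes the hypotheses explicit for the Kou–Li–Wang family.

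The closest earlier results concern Newton's method. Reddien [6] and Griewank [7] proved convergence from cones and starlike domains at singular solutions. Decker and Kelley [8] obtained enlarged convergence regions at nearly singular ones. Our splitting along the kernel, and the exclusion of some starting directions, follow those papers. Other approaches change the iteration or the equation near the singularity [9,10].

For the unmodified methods (2) there is a further difficulty. Orbits may move chaotically between the two solutions, and the poles may throw them outwards arbitrarily often. We control this with the expansion and distortion arguments of one-dimensional dynamics [11,12], which we adapt to orbits in a Banach space. Standard facts about Julia sets are taken from [11].

Section 2 contains the local analysis, Section 3 the dynamical analysis, and Section 4 the examples.

## 2. Local Convergence Analysis near a Fold

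A zero $s^*$ of $\mathcal F_0$ is a *simple fold* if $\mathcal F_0'(s^*)$ has a one-dimensional kernel $\mathbb Cv_0$, and its range is closed, has codimension one, and does not contain $\mathcal F_0''(s^*)[v_0,v_0]$.

Let $\mathcal Y$ be a Banach space, possibly $\{0\}$, and give $\mathbb C\times\mathcal Y$ the maximum norm. Open balls are denoted by $\mathcal B$ and discs by $D$. For $K\ge1$, let $\mathcal G(K,\varepsilon)$ be the class of holomorphic maps

$$G(x,y)=\big(x^2-\varepsilon^2-q(y)+E_1(x,y),\ \ y+E_2(x,y)\big)\tag{5}$$

whose domain lies between $\mathcal B(0,1)$ and $\mathcal B(0,K)$. Here $q$ is a quadratic form, and for $s=(x,y)\in\mathcal B(0,1)$ we require

$$|q(y)|\le K\|y\|^2,\qquad |E_1(s)|\le K\|s\|^3,\qquad \|E_2(s)\|\le K\|s\|^2.$$

Cauchy's estimates give the corresponding bounds for derivatives on $\mathcal B(0,1/2)$. The positive constants $c,C$ below may depend on the method and on $K$, but not on $G$, $\varepsilon$ or $\mathcal Y$.

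The method (2) commutes with invertible affine changes of the unknown and invertible linear changes of the equation. Thus the next lemma reduces every problem near a fold to (5).

**Lemma 1.** *Let $s^*$ be a simple fold of $\mathcal F_0$. There is $K$ such that these changes bring into a class $\mathcal G(K,\varepsilon)$ every holomorphic $\mathcal F$ on $\mathcal O$ that is sufficiently close to $\mathcal F_0$, uniformly on a ball about $s^*$. The changes and $\varepsilon^2$ depend holomorphically on $\mathcal F$, they are real for real data, and $\varepsilon=0$ for $\mathcal F_0$.*

**Proof.** Choose coordinates in which $\mathcal F_0'(s^*)=\operatorname{diag}(0,I)$. Write $\mathcal F=(F_1,F_2)$ and

$$\sigma=\partial_xF_1-\partial_yF_1(\partial_yF_2)^{-1}\partial_xF_2.$$

For $\mathcal F_0$, the fold condition says that $(\sigma,F_2)$ has an invertible derivative at $s^*$. Hence $(\sigma,F_2)$ has a unique nearby zero, holomorphic in $\mathcal F$. Move it to the origin. Block elimination makes the derivative there equal to $\operatorname{diag}(0,I)$ and preserves $F_2(0)=0$. Complete the square in the quadratic part of $F_1$, divide $F_1$ by the coefficient of $x^2$, and dilate a fixed small ball to the unit ball. □

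From now on $\varepsilon\ne0$, and $s^+$ denotes the iterate that follows $s$. If $E_1=E_2=0$, then

$$u=(u_1,y),\qquad u_1=\frac{x^2-\varepsilon^2+q(y)}{2x},\qquad Hw=\Big(\frac{u_1w_1-q(y,w_2)}{2x},\,0\Big).$$

With $h=u_1/(2x)$ we have $H^2=hH$. Therefore, at each finite pole $h_j$ of $W$,

$$(H-h_j)^{-1}=-\frac1{h_j}\Big(I-\frac H{h-h_j}\Big).\tag{6}$$

Moreover $s^+=(g(x,q(y),\varepsilon),0)$, where

$$g(x,Q,\varepsilon)=x-u_1-\frac{W(h)-1}{h}\cdot\frac{u_1^2-Q}{2x}\tag{7}$$

and $u_1,h$ are computed with $Q$ in place of $q(y)$. Note that $g(X,0,1)=T(X)$ and $g(1,0,0)=\lambda$.

**Lemma 2.** *Let $G\in\mathcal G(K,\varepsilon)$.*

*(i) Put $\ell=\max(\|s\|,|\varepsilon|)$. Suppose that $|x|\ge\ell/B$ and that $h$ has distance at least $1/B$ from the poles of $W$. For small $\ell$,*
$$s^+=(g(x,q(y),\varepsilon),0)+O(\ell^2),$$
*where the constants also depend on $B$.*

*(ii) For small $\varepsilon$, the map $G$ has exactly two zeros $\alpha^\pm=(\pm\varepsilon,0)+O(\varepsilon^2)$ near the origin. The method converges to $\alpha^\pm$ from $\mathcal B(\alpha^\pm,c_0|\varepsilon|)$, with a constant $c_0>0$.*

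**Proof.** (i) Replace $G$ by $(\ell^{-2}G_1(\ell\,\cdot),\ell^{-1}G_2(\ell\,\cdot))$. On every fixed ball, the remainders and their first two derivatives become $O(\ell)$. Without the remainders, all operators inverted in (2) have uniformly bounded inverses, by the hypotheses and (6). So the rescaled step changes by $O(\ell)$.

(ii) The second equation gives $y=O(x^2)$, and the first becomes $x^2(1+O(x))=\varepsilon^2$. This yields $\alpha^\pm$. By (i), the step is holomorphic and of size $O(\varepsilon)$ on $\mathcal B(\alpha^\pm,c|\varepsilon|)$. It fixes $\alpha^\pm$ with zero derivative, because $W(0)=1$. Schwarz's lemma gives $\|s^+-\alpha^\pm\|\le C\|s-\alpha^\pm\|^2/|\varepsilon|$. □

Here $\|G'(\alpha^\pm)^{-1}\|\asymp1/|\varepsilon|$. Since $G'(0)$ is singular, no convergence ball has radius larger than $2|\varepsilon|$.

To follow orbits outside these balls, write $s=\varepsilon(X,Y)$ and $\langle X\rangle=\max(1,|X|)$. Put $\Sigma=T^{-1}(\infty)$ and $M(X)=\langle T(X)\rangle$. Let $d(X)$ be the chordal distance from $X$ to $\Sigma$, so that $Md\ge c$. For a constant $L$, the *tube* is the set

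$$\|Y\|\le L|\varepsilon|\langle X\rangle^2.$$

The next theorem says that orbits in the tube follow $T$, with chordal error $O(\varepsilon)$ per step, unless they come very close to $\Sigma$.

**Theorem 1.** *There are $C$ and $L_0$ such that, for each $L\ge L_0$, some $a_0>0$ has the following properties. Let $G\in\mathcal G(K,\varepsilon)$, and let $s$ be in the tube.*

*(i) If $|\varepsilon|\le a_0d(X)$, then $s^+$ can be computed, and*
$$|X^+-T(X)|+\|Y^+\|\le C|\varepsilon|M(X)/d(X).\tag{8}$$

*(ii) If $|\varepsilon|M(X)\le a_0$, then $s^+$ lies in $\mathcal B(0,1)$ and in the tube, and*
$$|X^+-T(X)|\le C|\varepsilon|M(X)^2.\tag{9}$$

**Proof.** (i) We work with $\tilde G(S)=(\varepsilon^{-2}G_1(\varepsilon S),\varepsilon^{-1}G_2(\varepsilon S))$, where $S=(X,Y)$. If $a_0$ is small in terms of $L$, then

$$\|Y\|\le|X|,\qquad \|Y\|^2\le|\varepsilon|\langle X\rangle^3.\tag{10}$$

Only (10) is used below, so $C$ will not depend on $L$.

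Multiply both remainders by a complex number $\tau$ with $|\tau\varepsilon|\le a\,d(X)$. Here $a$ is a small constant and $a_0\le a/(2K)$. We claim that the step is defined and that

$$\|S^+\|\le CM(X).\tag{11}$$

First let $|X|<x_0$, with $x_0$ small, so that $d\asymp|X|$. We have $\tilde G'(S)=\operatorname{diag}(2X,I)\,U$ with

$$U=\begin{pmatrix}1&O(1)\\0&I\end{pmatrix}+O(a|X|^2).$$

Since $\tilde G(S)=(-1+O(X^2),O(X))$, it follows that $u=(-1/(2X),0)+O(X)$. The segment from $S$ to $S-\gamma u$ lies in $\mathcal B(0,1/(2|\varepsilon|))$. Consider the operator

$$\tfrac12\int_0^1\tilde G''(S-t\gamma u)[u,\cdot]\,dt.$$

Its first row is $(u_1,0)+O(|X|+a/|X|)$, and its second row is $O(a)$. Hence $\|H\|\le C|X|^{-2}$, and

$$\operatorname{diag}(-4X^2,I)\,U\,(H-h_j)=\operatorname{diag}(1,-h_jI)+O(a+|X|^2).$$

For small $x_0$ and $a$, the resolvents $(H-h_j)^{-1}$ are therefore bounded. Let $k\ge0$ be the degree of the polynomial part of $W$. Partial fractions give $\|W(H)u\|\le C|X|^{-2k-1}$. This is comparable to $M(X)$, because $W(\infty)\ne0$.

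Now let $|X|\ge x_0$, and put $d_1=d(X)\langle X\rangle\le C$. Rescale by $\langle X\rangle$ as in Lemma 2. The remainders change $H$ by $O(ad_1)$. By (10), the number $h$ in (6) differs from $h(X)$ by $O(ad_1)$. On the other hand, $|h(X)-h_j|\ge cd_1$. For small $a$, formula (6) and a Neumann series give

$$\|(H-h_j)^{-1}\|\le C\big(1+|h(X)-h_j|^{-1}\big).$$

Together with $\|u\|\le C\langle X\rangle$, this proves (11).

The step is holomorphic in $\tau$. By (11) and Schwarz's lemma, its values at $\tau=1$ and $\tau=0$ differ by at most $C|\varepsilon|M/d$. Its value at $\tau=0$ is $(g(X,q(Y),1),0)$. Formula (7) gives $|g(X,Q,1)|\le CM$ for $|Q|\le ad\langle X\rangle^3$. Schwarz's lemma in $Q$, together with (10), yields $|g(X,q(Y),1)-T(X)|\le C|\varepsilon|M/d$. This proves (8).

(ii) Since $Md\ge c$, part (i) applies after decreasing $a_0$. It gives (9) and $\|Y^+\|\le C|\varepsilon|M^2$. For small $a_0$ we have $M/2\le\langle X^+\rangle\le2M$. So $L_0=4C$ suffices. □

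**Corollary 1.** *Fix $L\ge L_0$ and a compact set $\mathcal K$. Let $\varepsilon$ be small, and let $s_0$ be a point of the tube with $X_0\in\mathcal K$. If $\mathcal K\subset\mathcal A_\pm$, then the orbit enters $\mathcal B(\alpha^\pm,c_0|\varepsilon|)$ within a bounded number of steps. If $\mathcal K\subset\mathcal S$, then it converges to no solution.*

**Proof.** The $T$-orbit of $\mathcal K$ stays in a compact subset of $\mathbb C\setminus\Sigma$, where the error (9) is $O(\varepsilon)$. After a fixed number of steps, $X_n$ therefore lies in a prescribed small neighborhood of an attracting cycle. In the second case, choose this neighborhood away from $\pm1$ and such that $T$ maps its closure into its interior. By (9), the orbit never leaves it. □

## 3. Complex Dynamics of the Class near a Fold

We say that an orbit *fails* if it becomes undefined, leaves the domain, or converges to no solution.

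### 3.1. The Fixed Point at Infinity and the Stability Criterion

Let $\mathcal E$ be the set of $\beta\in\mathbb C$ for which $(1+\beta)/4$ is a pole of $W$ or $g(1,\beta,0)=0$. By (4), it is finite and does not contain $0$. A unit vector $v=(v_1,v_2)$ is called *$B$-regular* if

$$|v_1|\ge1/B\qquad\text{and}\qquad \operatorname{dist}\big(q(v_2)/v_1^2,\mathcal E\big)\ge1/B.$$

Every direction outside a hyperplane and finitely many quadric cones is $B$-regular for some $B$. Fix $B$ so large that $(1,0)$ is $B$-regular. Constants may now depend on $B$. We start the method at

$$s_0=\alpha^++\zeta v,\qquad |\zeta|<r,$$

and let $P(G,v,r)$ be the fraction of this disc on which the orbit fails.

Put $\Lambda=4/|\lambda|$ and $A_\varrho=\{\Lambda^{-3}\varrho\le|\zeta|\le\varrho\}$. For a large constant $R$, put

$$\mathcal Q_0=\{R\Lambda^{-2}<|X|<R/2\},\qquad \mathcal Q=\{R\Lambda^{-4}\le|X|\le R\Lambda\}.$$

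**Lemma 3.** *For every sufficiently large $R$ there are $r_0,L,C$ with the following property. Let $v$ be $B$-regular and $C|\varepsilon|\le\varrho\le r_0$. There is*
$$n\le\log(1/|\varepsilon|)/\log(1/|\lambda|)+C$$
*such that, for $\zeta/\varrho$ in a fixed neighborhood of $A_1$, the iterate $s_n$ lies in the tube and $X_n\in\mathcal Q$. The map $\zeta/\varrho\mapsto X_n$ is conformal there, with derivative of modulus between $1/C$ and $C$. The image of $A_\varrho$ contains $\mathcal Q_0$.*

**Proof.** The number $\lambda_v=v_1\,g(1,q(v_2)/v_1^2,0)$ is bounded above and below in modulus. If $\zeta$ and $\varepsilon/\zeta$ are small, Lemma 2(i) gives

$$x_1=\lambda_v\zeta\big(1+O(|\zeta|+|\varepsilon/\zeta|)\big),\qquad y_1=O(\zeta^2).$$

So $s_1$ lies in the tube for a suitable $L$. As long as $X_j$ is large, Theorem 1(ii) gives

$$X_{j+1}=\lambda X_j\big(1+O(|X_j|^{-2}+|\varepsilon X_j|)\big).$$

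The moduli $|X_j|$ decrease geometrically, so the relative errors are dominated by two geometric series.

Choose $n$ such that $\kappa=\lambda^{n-1}\lambda_v\varrho/\varepsilon$ satisfies $R\le|\kappa|<R/|\lambda|$. For $\Lambda^{-3}/4<|\zeta/\varrho|<4$ we obtain

$$X_n=\kappa\,(\zeta/\varrho)\,e^{\omega(\zeta)},\qquad \omega\text{ holomorphic},\qquad |\omega|\le C'(r_0+1/R),$$

with $C'$ independent of $r_0$ and $R$. When this bound is small, Cauchy's estimate and the argument principle give all assertions on $\Lambda^{-3}/2<|\zeta/\varrho|<2$. □

For large $R$, every $T$-orbit that starts at a finite point of $\{|X|>R\}$ passes through $\mathcal Q_0$. Since $\infty$ is repelling, it belongs to the Julia set. Hence the forward images of $\{|X|>R\}$ cover the sphere, except for at most two points of the Fatou set. It follows that:

**(Q)** The annulus $\mathcal Q_0$ contains an iterated preimage of every finite pole. It meets $\mathcal S$ if $\mathcal S\ne\emptyset$. The set $\mathcal Q_0\setminus\mathcal A$ has positive area if the method is not stable.

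**Theorem 2.** *Assume (4), and fix $K$, $B$ and $0<r\le r_0$.*

*(i) If the method is stable, then $P(G,v,r)\to0$ as $\varepsilon\to0$, uniformly over $G\in\mathcal G(K,\varepsilon)$ and $B$-regular $v$. More precisely, for each $\eta>0$ there is $j$ such that, for small $\varepsilon$, all but a fraction $\eta$ of the orbits reach a ball $\mathcal B(\alpha^\pm,c_0|\varepsilon|)$ within $\log(1/|\varepsilon|)/\log(1/|\lambda|)+j$ steps.*

*(ii) If the method is not stable, then $P\ge c>0$ for $G=x^2-\varepsilon^2$ and all small $\varepsilon$.*

*(iii) If $\mathcal S\ne\emptyset$, then $P\ge c>0$ for all small $\varepsilon$, every $G\in\mathcal G(K,\varepsilon)$ and every $B$-regular $v$.*

*(iv) For real $W,\gamma,G,\varepsilon,v$ and $\zeta$, parts (i) and (ii) hold with real stability in place of stability and length in place of area.*

**Proof.** The annuli $A_\varrho$ with $\varrho=r\Lambda^{-3i}\ge C|\varepsilon|$ cover the disc, apart from a central disc of radius $O(\varepsilon)$.

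For (i), choose a compact set $\mathcal K\subset\mathcal A\cap\mathcal Q$ such that $\mathcal Q\setminus\mathcal K$ has small area. By Lemma 3, $X_n\in\mathcal K$ on all but a small fraction of each annulus. Now apply Corollary 1.

For (ii) and (iii), use (Q) and the outermost annulus $A_r$. In (ii), the iteration is exactly $T$, and a fixed fraction of $A_r$ is mapped to $\mathcal Q_0\setminus\mathcal A$. In (iii), a fixed fraction is mapped into a fixed closed disc in $\mathcal S$, and Corollary 1 applies.

In (iv), the conformal map of Lemma 3 commutes with conjugation, so it distorts real lengths boundedly. If the method is real stable, take $R$ so large that almost all of $\mathcal Q\cap\mathbb R$ lies in $\mathcal A$. If it is not, a set of positive length of large real points outside $\mathcal A$ passes through $\mathcal Q_0$. The proofs of (i) and (ii) now apply. □

**Corollary 2.** *Let the method be stable, and fix $K$, a finite-dimensional $\mathcal Y$ and $\eta>0$. There is $r>0$ such that, for all small $\varepsilon$ and all $G\in\mathcal G(K,\varepsilon)$, the method converges to $\alpha^+$ or $\alpha^-$ from all but a fraction $\eta$ of $\mathcal B(\alpha^+,r)$.*

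**Proof.** Since $0\notin\mathcal E$, integration in the first coordinate shows that the directions which are not $B$-regular have measure tending to zero as $B\to\infty$, uniformly in $q$. Integrate Theorem 2(i) over the remaining complex lines through $\alpha^+$. □

### 3.2. Critical Points, Poles and the Rate of Failure

Let $\mathfrak r(X)$ be the Euclidean distance from $X$ to the finite poles of $T$. The next lemma controls orbits for all time. The equation is allowed to vary with the starting point, which is needed in Section 3.3.

**Lemma 4.** *Let the method be strongly stable, and fix $L\ge L_0$ and $0<\sigma<1/4$. There is $C$ with the following property. Suppose that*
$$\eta\le1/C,\qquad \mathfrak r(Z)\ge C\eta^{1/m},\qquad |Z|\le1/(C\eta).$$
*Let $\varepsilon$ with $0<|\varepsilon|\le\eta$, a map $G\in\mathcal G(K,\varepsilon)$ and a point $s_0=\varepsilon(X_0,Y_0)$ of the tube depend holomorphically on $X_0\in D(Z,2\sigma\mathfrak r(Z))$. Then the orbit converges to $\alpha^+$ or $\alpha^-$ for all $X_0\in D(Z,\sigma\mathfrak r(Z))$ outside a set of area $C\eta^{2/m}\mathfrak r(Z)^2$.*

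**Proof.** *Step 1: an adapted scale.* Let $\mathcal P$ be the closure of the forward orbits of the critical points that are not poles. It is a countable compact subset of $\mathcal A$ containing $\pm1$. Put $\Omega=\mathbb C\setminus(\mathcal P\cup\Sigma)$, and let $\rho$ be its hyperbolic density. The map $T:T^{-1}\Omega\to\Omega$ is a covering. Moreover, $T^{-1}\Omega$ is a proper subset of $\Omega$, because it omits the zeros of $T$. By the Schwarz–Pick lemma,

$$|T'|\,\rho\circ T>\rho\quad\text{on }T^{-1}\Omega.\tag{12}$$

Choose a positive continuous function $\psi$ on $\mathbb C\setminus\Sigma$ that equals $2\mathfrak r$ near the finite poles and $|X|-1$ near infinity. The ratio $\psi\circ T/(|T'|\psi)$ tends to $1/(2j)$ at a finite pole of order $j$. Near infinity it equals

$$1-(|\lambda|^{-1}-1)/|X|+O(|X|^{-2}).$$

So it is at most $1-c/\langle X\rangle$ in some neighborhood of $\Sigma$.

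Put $\phi=\min(\psi,b/\rho)$, with $b>0$ so small that $\phi=b/\rho$ outside that neighborhood. The points of $\Sigma$ are punctures of $\Omega$, so $\rho\psi\to0$ there, and $\phi=\psi$ close to $\Sigma$. Extend $\phi$ by zero to $\mathcal P$ and to the finite poles.

Let $\mathcal K\subset\mathcal A$ be a compact neighborhood of $T^{-1}\mathcal P$. By (12), the estimate for $\psi$, and compactness, the following hold outside $\mathcal K\cup\Sigma$:

$$\phi(T(X))\le\Big(1-\frac c{\langle X\rangle}\Big)|T'(X)|\phi(X),\qquad \phi\asymp\mathfrak r,\qquad |T'|\,\mathfrak r\asymp M.\tag{13}$$

*Step 2: inverse branches of perturbed maps.* We choose, in this order, $\varrho$ small, $\nu$ large, $a$ small with $\nu a\le1$, $A$ large, and an upper bound for $\eta$. Define

$$\mathcal U=\{X\notin\mathcal K:\ \mathfrak r(X)\ge A\eta^{1/m},\ |X|\le a/\eta\},\qquad \Delta(X)=D\big(X,\varrho\,\phi(X)e^{\nu\eta|X|}\big).$$

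Take $A$ so large that $\eta M\le a/2$ on the part of $\mathcal U$ near the finite poles. Then $\eta M\le Ca$ on every $\Delta(X)$ with $X\in\mathcal U$, so Theorem 1(ii) applies there.

Let $X\in\mathcal U$, and let $f$ be holomorphic on $\Delta(X)$ with $|f-T|\le C\eta M^2$. Apply Taylor's formula to $T$ and Schwarz's lemma to $f-T$. For $X'\in\Delta(X)$ this gives

$$f(X')-f(X)=T'(X)(X'-X)(1+\xi),\qquad |\xi|\le\xi_0:=C\Big(\frac{\varrho}{\langle X\rangle^2}+\frac{\eta M(X)}{\varrho}\Big).\tag{14}$$

By Rouché's theorem, $f$ has an inverse branch, sending $f(X)$ to $X$, on the disc about $f(X)$ of radius $(1-\xi_0)|T'(X)|$ times that of $\Delta(X)$.

We claim that, if $f(X)\in\mathcal U$, this branch maps $\Delta(f(X))$ into the concentric subdisc of $\Delta(X)$ of relative radius $1-c'/\langle X\rangle$. It suffices to verify

$$\phi(f(X))e^{\nu\eta|f(X)|}\le\Big(1-\frac{c'}{\langle X\rangle}\Big)(1-\xi_0)|T'(X)|\,\phi(X)e^{\nu\eta|X|}.$$

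For small $\varrho$, the margin in (13) absorbs the first term of $\xi_0$. The other errors are treated in three regions.

- Near infinity they are $O(\eta|X|/\varrho)$. The exponentials contribute a factor at most $\exp(-\nu(1-|\lambda|)\eta|X|/2)$, which absorbs them for large $\nu$.
- Near the finite poles they are $O(\nu a+a/\varrho)$. The margin in (13) absorbs them for small $a$.
- On the remaining compact set they tend to zero with $\eta$.

This proves the claim. Note also that $|f(X)|\le a/\eta$ for every $X\in\mathcal U$.

*Step 3: pulling back along an orbit.* We may assume that every $X_0\in D(Z,\sigma\mathfrak r(Z))\setminus\mathcal K$ lies in $\mathcal U$, and that the family is defined on $\Delta(X_0)$. Consider an orbit that converges to neither $\alpha^+$ nor $\alpha^-$. By Corollary 1, it avoids $\mathcal K$ as long as it is in the tube.

Suppose that $X_0,\dots,X_n\in\mathcal U$. Then the starting value has a neighborhood $V_n$ on which $s_0,\dots,s_{n+1}$ lie in the tube, and which the function $X_n$ maps conformally onto the disc $\Delta(X_n)$. This follows by induction from Step 2, applied to $f=X_{n+1}\circ X_n^{-1}$. The required bound on $f-T$ is (9). There are now two possibilities.

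*Step 4: orbits that stay in $\mathcal U$.* Points near a finite pole are sent near infinity, and large points decrease geometrically. So the orbit visits a fixed compact subset of $\mathbb C\setminus\Sigma$ infinitely often. By Step 2 and Schwarz's lemma, the conformal radius of $V_n$ at the starting value tends to zero.

Every critical orbit of $T$ tends to $\pm1$ or lands on the repelling point $\infty$. By the classification of Fatou components, $\mathcal A$ is the whole Fatou set, and hence is dense. At each visit, the concentric half of $\Delta(X_n)$ therefore contains a disc of fixed radius lying in a fixed compact subset of $\mathcal A$. For small $\eta$, Corollary 1 gives convergence on that disc.

By Koebe's distortion theorem, the starting value is not a density point of the non-converging set. So these starting values have zero area.

*Step 5: orbits that leave $\mathcal U$.* Let $n+1$ be the first exit time. Then $|X_{n+1}-p|<A\eta^{1/m}$ for some finite pole $p$, and $X_n$ lies in a fixed compact subset of $\mathbb C\setminus\Sigma$. By (14), the function $X_{n+1}$ has an inverse branch $\Phi$ on a disc $D(p,2\varrho_1)$ of fixed radius. Our starting value lies in $\Phi(D(p,A\eta^{1/m}))$.

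Since $p$ is in the Julia set, we can fix a closed disc $D_p\subset\mathcal A\cap D(p,\varrho_1)$ that avoids $\pm1$. Koebe's theorem gives

$$\operatorname{area}\Phi\big(D(p,A\eta^{1/m})\big)\le C\eta^{2/m}\operatorname{area}\Phi(D_p).\tag{15}$$

For fixed $n$ and $p$, distinct branches have disjoint images. An orbit in the tube that meets $D_p$ stays close to $\pm1$ after a bounded number of further steps. Thus the sets $\Phi(D_p)$, taken over all times, poles and branches, have bounded overlap. They lie in $D(Z,2\sigma\mathfrak r(Z))$. Summing (15) completes the proof. □

**Theorem 3.** *Assume (4), let the method be strongly stable, and fix $K$, $B$ and $0<r\le r_0$. For all small $\varepsilon$, every $G\in\mathcal G(K,\varepsilon)$ and every $B$-regular $v$,*
$$P(G,v,r)\le C|\varepsilon|^{2/m}.$$
*If $m\ge2$, then also $P(G,v,r)\ge c|\varepsilon|^{2/m}$. The constants depend only on the method, $K$, $B$ and $r$.*

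**Proof.** On each annulus of Lemma 3, use $X_n$ as the parameter. Cover its image by boundedly many discs to which Lemma 4 applies with $\eta=|\varepsilon|$. The failing fraction of the annulus is then $O(|\varepsilon|^{2/m})$. The central disc contributes $O(|\varepsilon|^2)$.

For the lower bound, let $p$ be a finite pole of order $m\ge2$. By (Q), $T^l(X^*)=p$ for some $X^*\in\mathcal Q_0$ and some $l$. Use $A_r$, again with $X_n$ as the parameter. On a fixed disc about $X^*$, Theorem 1 gives $X_{n+l}=T^l(X_n)+O(\varepsilon)$, with $s_{n+l}$ in the tube. So $X_{n+l}$ has bounded derivative and covers a fixed disc about $p$. For each fixed $c_1>0$, it follows that

$$c_1|\varepsilon|^{1/m}<|X_{n+l}-p|<2c_1|\varepsilon|^{1/m}$$

on a fraction at least $c|\varepsilon|^{2/m}$ of $A_r$.

At these points $|\varepsilon|/d\to0$, because $m\ge2$. By (8), $|X_{n+l+1}|\ge M(X_{n+l})/2$, which exceeds $K/|\varepsilon|$ if $c_1$ is small. The orbit has left the domain. □

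### 3.3. Dynamical Planes and Continuation

In practice, a starting point is often the solution of a neighboring problem. Let $\mathcal F(s,\mu)$ be holomorphic in $s\in\mathcal O$ and in a complex parameter $\mu$. Let $\mathcal C$ be a compact part of its zero set. Assume that $\mathcal F_s$ is invertible on $\mathcal C$, except at $N\ge1$ relatively interior points. Assume that each of these is a simple fold at which $\mathcal F_\mu$ is not in the range of $\mathcal F_s$. We measure subsets of $\mathcal C$ by area in $\mu$, counted on each sheet, and denote this measure by $|\cdot|$.

For $(s,\mu)\in\mathcal C$, apply (2) to $\mathcal F(\cdot,\mu+\delta)$, starting at $s$. Let $\mathrm{Fail}(\delta)$ be the set where the orbit fails. Let $\mathrm{Jump}(\delta)$ be the set where it converges to a solution other than the continuation of $s$ along $[\mu,\mu+\delta]$. For small $\delta$, this continuation exists almost everywhere on $\mathcal C$. For $E\subset\mathbb C$, define

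$$I(E)=8\iint_{E\cap\{\operatorname{Re}X>0\}}\frac{|X|^2}{|1-X^2|^4}\,dA(X).$$

**Theorem 4.** *Assume (4). As $\delta\to0$, the following hold.*

*(i) If almost every point of $\mathbb C$ lies in $\mathcal A\cup\mathcal S$, then*
$$|\mathrm{Fail}(\delta)|=\big(N\,I(\mathcal S)+o(1)\big)|\delta|^2,\qquad |\mathrm{Jump}(\delta)|=\big(N\,I(\mathcal A_-)+o(1)\big)|\delta|^2.$$

*(ii) If the method is strongly stable, then $|\mathrm{Fail}(\delta)|=O(|\delta|^{2+1/m})$. This is the exact order when $m\ge2$.*

*(iii) If $\mathcal A_+$ is the right half-plane, then $|\mathrm{Fail}(\delta)|+|\mathrm{Jump}(\delta)|=O(|\delta|^{5/2})$. Otherwise $|\mathrm{Jump}(\delta)|\asymp|\delta|^2$.*

The first condition in (iii) is the Cayley quadratic test of [5].

**Proof.** Away from the folds, compactness gives a uniform convergence radius, so both sets are empty there for small $\delta$.

Consider a fold at $\mu=0$. Lemma 1 gives normal forms with $\varepsilon^2=\chi(\mu)$, where $\chi(0)=0$. The condition on $\mathcal F_\mu$ means that $\chi'(0)\ne0$. The solution curve has a holomorphic parameter $t$ with $t^2=\chi(\mu)$ and $s=(t,0)+O(t^2)$. In the normal form for $\mu+\delta$, we therefore have

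$$s_0=(t,0)+O(|t|^2+|\delta|),\qquad \varepsilon^2=t^2+\chi'(0)\delta\,\big(1+O(|t|^2+|\delta|)\big).$$

Put $t=\sqrt{\chi'(0)\delta}\;z$. If $t$ is small and $|z|$ exceeds a large constant $Z_0$, then $s_0$ lies in the ball of Lemma 2(ii) about the continued solution. For $|z|\le2Z_0$, the point $s_0$ lies in the tube for a suitable $L$, and

$$X_0=\frac{z+O(|\delta|^{1/2})}{\sqrt{z^2+1+O(\delta)}},\qquad \mu=\delta z^2(1+O(\delta)).\tag{16}$$

(i) Choose the sign of $\varepsilon$ so that $\alpha^+$ is the continued solution. For $z\notin i[-1,1]$, the number $X_0$ then tends to $X(z)=(1+z^{-2})^{-1/2}$, with positive real part. By Corollary 1, for small $\delta$ the step succeeds, jumps or fails according as $X(z)$ lies in $\mathcal A_+$, $\mathcal A_-$ or $\mathcal S$. The map $z\mapsto X(z)$ is two-to-one, and

$$z^2=\frac{X^2}{1-X^2},\qquad \frac{d(z^2)}{dX}=\frac{2X}{(1-X^2)^2}.$$

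Dominated convergence and a sum over the folds give (i).

(ii) Pass to the double cover on which the square root in (16) is single-valued. As $\delta\to0$, it converges smoothly to a part of the conic $w^2=z^2+1$. On that conic, $z/w$ is a local biholomorphism to the sphere. So the part $|z|\le Z_0$ is covered by boundedly many pieces on which $X_0$ is a coordinate, with bounded spherical distortion.

On each piece, $|\varepsilon|\asymp|\delta|^{1/2}/\langle X_0\rangle$. Discard the points with $\mathfrak r(X_0)<C|\delta|^{1/(2m)}$, which have area $O(|\delta|^{1/m})$. Cover the rest, with bounded overlap, by discs $D(Z,\sigma\mathfrak r(Z))$ with a fixed small $\sigma$. Lemma 4 applies to each disc with $\eta\asymp|\delta|^{1/2}/\langle Z\rangle$. Thus the failing set has area $O(|\delta|^{1/m})$ in $z$, and the upper bound follows from (16).

For the lower bound, take $X^*$ such that $T(X^*)$ is a finite pole of order $m$. It corresponds to a value $z\ne0,\pm i$. Repeat the last part of the proof of Theorem 3 near this value, where $|\varepsilon|\asymp|\delta|^{1/2}$.

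(iii) Suppose that $\mathcal A_+$ is the right half-plane, and put $w=(X-1)/(X+1)$. Then $T$ becomes a self-map of the unit disc that vanishes to order at least two at the origin. Also $M\le2/(1-|w|)$ and $|T+1|\ge M$. By Schwarz's lemma and (9),

$$|w^+|\le|w|^2+C|\varepsilon|\qquad\text{whenever}\qquad 1-|w|\ge C'|\varepsilon|.$$

For large $C'$, such orbits converge to $\alpha^+$. By (16),

$$w_0=-\big(z+\sqrt{z^2+1}\big)^{-2}+O(|\delta|^{1/2}).$$

So the required inequality holds when $\operatorname{dist}(z,i[-1,1])\ge C|\delta|^{1/2}$. The remaining values of $z$ have area $O(|\delta|^{1/2})$.

Finally, if $\mathcal A_-$ misses the right half-plane, then so does the Julia set $\partial\mathcal A_-$. The half-plane then lies in $\mathcal A_+$, and by symmetry it equals $\mathcal A_+$. In every other case $I(\mathcal A_-)>0$, and the proof of (i) gives $|\mathrm{Jump}(\delta)|\ge c|\delta|^2$. The upper bound holds because jumps occur only for $|z|\le Z_0$. □

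### 3.4. The Parameter Space of the Kou–Li–Wang Family

For $W(h)=1+h+\theta h^2$, formula (3) gives

$$\lambda=\frac{12-\theta}{32},\qquad T'(X)=h^2(6-3\theta+10\theta h).\tag{17}$$

For $\theta\ne0,12$, the free critical points are given by $X^2=5\theta/(12-\theta)$.

**Theorem 5.** *For the Kou–Li–Wang family, (4) is equivalent to $0<|\theta-12|<32$. In this range:*

*(i) $m=5$ for $\theta\ne0$, and $m=3$ for $\theta=0$. The basin $\mathcal A_+$ is never the right half-plane.*

*(ii) The method is strongly stable for $\theta=0$, for $\theta=0.2$, and for $1/4<\theta\le8$.*

*(iii) The method is real stable for $\theta\in(-20,8]\cup(12,44)$.*

The disc $|\theta-12|<32$ is the one found in [2, Theorem 2].

**Proof.** The range and the orders follow from (17) and (3). A pole of order at least three at $0$ maps a small right half-disc over a punctured neighborhood of infinity, which meets $\mathcal A_-$. This proves (i).

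We next show that $[0.84,\infty)\subset\mathcal A_+$ for $0\le\theta\le8$. On this half-line, $-0.105\le h\le1/4$. There (17) gives $|T'|\le3/8$ for $\theta=0$ and $\theta=8$, and hence for all $\theta$ in between. For $X\ge1$, the value $T(X)$ is nonincreasing in $\theta$. For $\theta=8$, its minimum on $[1,\infty)$ is $T(\sqrt{10})=0.2665\sqrt{10}>0.84$. On $[0.84,1]$ we have $T\ge0.94$. So $T$ is a contraction of the half-line into itself.

For $\theta=0$ there are no free critical points. For $1/4<\theta\le8$, the weight is positive on $\mathbb R$, so $T(X)>X$ on $(0,1)$. All positive points therefore converge to $1$, and the free critical points are real and nonzero. For $\theta=0.2$, the critical point $X_c=\sqrt{5/59}$ satisfies $T(X_c)=-0.3068X_c$ and $T^2(X_c)<-1$. This proves (ii), and also (iii) for $0\le\theta\le8$.

For $-20<\theta<0$, we have $T'\ge0$ and $W(h)>0$ on $[1,\infty)$. So orbits there decrease to $1$.

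Let $12<\theta<44$. The free critical points lie on the invariant circle $i\mathbb R\cup\{\infty\}$. Put $U=\mathbb C\setminus(i\mathbb R\cup\{\pm1\})$. Then $T^{-1}U\subset U$, and $T:T^{-1}U\to U$ is a covering. Since $\lambda<0$, each component of $U$ contains a zero of $T$. Hence $T$ strictly expands the hyperbolic metric of $U$.

Take a real $X\notin\mathcal A$ whose orbit avoids $0$. As $\infty$ is repelling, the orbit has a limit point $b\in T^{-1}U$. The derivatives $|(T^n)'(X)|$ tend to infinity along the returns to $b$. Slit the half-plane containing $b$ along the real axis, from its root $\pm1$ in the direction away from $b$. The corresponding inverse branches are univalent on this domain and real on its real points. The domain contains an interval of $\mathcal A$. By Koebe's theorem, $X$ is not a density point of $\mathbb R\setminus\mathcal A$. So this set has zero length. □

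## 4. Examples

**Example 1.** Consider Bratu's problem as a Hammerstein equation on a large ball of $C[0,1]$:

$$\mathcal F(s,\mu)(x)=s(x)-\mu\int_0^1\min(x,t)\big(1-\max(x,t)\big)e^{s(t)}\,dt.$$

At its turning point $\mu^*\approx3.5138$, the kernels of $\mathcal F_s$ and of its adjoint are spanned by functions that are positive on $(0,1)$. Both $\mathcal F_{ss}[v_0,v_0]$ and $\mathcal F_\mu$ are negative on $(0,1)$, so neither lies in the range of $\mathcal F_s$. Hence $|\varepsilon|\asymp|\mu-\mu^*|^{1/2}$, and Theorems 3–5 give Table 1 for complex starting points and parameters near this fold. For Newton's and Jarratt's methods, $T$ is conjugate to $w^2$ and $w^4$, and all its poles are simple.

**Table 1.** Orders of failure and path jumping.

| Method | $m$ | Failing fraction $P$ | Area of $\mathrm{Fail}(\delta)$ | Area of $\mathrm{Jump}(\delta)$ |
|---|---|---|---|---|
| Newton, Jarratt | 1 | $O(\lvert\varepsilon\rvert^2)$ | $O(\lvert\delta\rvert^3)$ | $O(\lvert\delta\rvert^{5/2})$ |
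| $\theta=0$ | 3 | $\asymp\lvert\varepsilon\rvert^{2/3}$ | $\asymp\lvert\delta\rvert^{7/3}$ | $\asymp\lvert\delta\rvert^2$ |
| $\theta=0.2$ or $1/4<\theta\le8$ | 5 | $\asymp\lvert\varepsilon\rvert^{2/5}$ | $\asymp\lvert\delta\rvert^{11/5}$ | $\asymp\lvert\delta\rvert^2$ |

Jarratt's method and the member $\theta=2$ have the same order and use the same evaluations. The latter saves one inversion, and the table shows what this costs in reliability.

**Example 2.** For $\theta=-10$, the weight vanishes at $h=(1+\sqrt{41})/20>1/4$. This gives two imaginary fixed points, with multiplier about $-0.139$ by (17). They are the strange attractors displayed in [2]. By Theorem 2(iii), they capture a fixed fraction of the complex starting points near every simple fold. By Theorems 2(iv) and 5(iii), the same method succeeds with probability tending to one for real starting points in regular directions, when the two solutions are real.

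**Example 3.** Strong stability cannot be replaced by stability in Theorem 3. The value of $T$ at the positive free critical point is negative for $\theta=0.2$ and positive for $\theta=0.3$. So it vanishes for some $\theta$ in between. For this parameter all critical orbits are finite, and the Fatou set is $\mathcal A$. The Julia set of a postcritically finite map with nonempty Fatou set has zero area [12, Chapter 3], so the method is stable.

In the lower bound of Theorem 3, choose $X^*$ to be an iterated preimage of this critical point. Then $T^l$ has a double zero at $X^*$, and the same argument gives $P\ge c|\varepsilon|^{1/5}$. This is much larger than $|\varepsilon|^{2/5}$.
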